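\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\done}{\par\rightline{$\diamondsuit$}}
\begin{document}

\title{Confidence Belts Without Relevant Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-negative quantity $\theta$ is measured with a normal error. We ask whether intervals for $\theta$ can have exact coverage and also admit no relevant subset, that is, no set of outcomes on which the conditional coverage stays away from its nominal value. For belts that merge with the central interval, we show that this happens if and only if the belt is exactly credible for some prior. It cannot happen if the upper limits at very negative measurements are asymptotically smaller than those of the uniform prior. It follows that the Feldman-Cousins belt has a negatively biased relevant subset at every level above 50\%, which answers a question of Cousins. The two aims are nevertheless compatible. At every such level, the prior $\theta\,d\theta$ has credible intervals with exact coverage for all $\theta\ge0$ and no relevant subsets. At levels of 90\% or more, a short recursion gives such intervals in the form of an increasing unified belt.
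\end{abstract}

\section{Introduction}

We study one problem. A quantity $\theta\ge0$ is measured as $x=\theta+\Delta$, where $\Delta$ is standard normal, and an interval $C(x)=[\ell(x),u(x)]$ for $\theta$ is wanted. This is the prototype of a search near a physical boundary. Two things have been asked of the interval. It should cover $\theta$ with the stated probability, whatever $\theta$ is, and it should still deserve that probability once $x$ has been seen. The unified method of Feldman and Cousins \cite{fc} meets the first demand exactly. The Bayesian method of Roe and Woodroofe \cite{rw} meets the second, but the first only approximately. We prove that the unified method fails the second demand, and we construct a belt that meets both.

The level is $\beta=1-\epsilon$, with $0<\epsilon<1/2$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Q=1-\Phi$. We define $z$ and $z_1$ by $Q(z)=\epsilon/2$ and $Q(z_1)=\epsilon$. The next two sections review the earlier methods. All proofs are in the Appendix.

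\section{The Unified Approach and Relevant Subsets}

For each $\theta$, Feldman and Cousins accept the values of $x$ with the largest ratio $\phi(x-\theta)/\max_{\theta'\ge0}\phi(x-\theta')$. For $\theta\ge z$ this gives the central interval $[\theta-z,\theta+z]$. For $\theta=0$ it gives $(-\infty,z_1]$. For $0<\theta<z$ it gives $[\theta-y,\theta+w]$, where
\begin{equation}
y=\frac{\theta^2+w^2}{2\theta},\qquad Q(w)+Q(y)=\epsilon .\label{fc}
\end{equation}
The coverage is exactly $\beta$, and the intervals are never empty.

The standard test of conditional validity is due to Buehler \cite{bu}. A set $B$ of outcomes, of positive probability, is a {\it negatively biased relevant subset} if, for some $c>0$,
\[
P_\theta[\theta\in C(x)\mid x\in B]\le\beta-c\qquad\mbox{for all }\theta\ge0 .
\]
It is {\it positively biased} if the left side is at least $\beta+c$ for all $\theta$. Someone who bets against the interval whenever $x$ lies in a negatively biased subset wins in the long run, without knowing anything about $\theta$.

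Gleser \cite{gl} brought this criterion to the present problem. Cousins \cite{co} used it to criticize the classical upper limit $x+z_1$. He reported that he had not found even semi-relevant subsets (strict inequality, with $c=0$) for the unified belt, and left their existence open.

\section{Credible Belts and Matching Priors}

A {\it prior} is a non-zero measure $\mu$ on $[0,\infty)$ for which $m(x)=\int\phi(x-\theta)\mu(d\theta)$ is finite for every $x$. Intervals are {\it exactly credible} for $\mu$ if $C(x)$ has posterior probability $\beta$ for almost every $x$.

Roe and Woodroofe \cite{rw} took the shortest credible intervals for the uniform prior. These have an exact conditional coverage property, and by Lemma 1 below they have no relevant subsets. Their ordinary coverage drops to about 86\% at a nominal 90\%. Roe and Woodroofe bounded it below by $(1-\epsilon)/(1+\epsilon)$, and proposed enlarging the intervals to bring it closer to $\beta$. The bound was improved and extended in \cite{msbl,ms}.

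Exact agreement of the two probabilities is rare. For one-sided limits at all levels it essentially requires an unrestricted location parameter \cite{li}. For two-sided intervals, Severini \cite{se} and Sweeting \cite{sw} obtained agreement up to small asymptotic errors. M\"uller and Norets \cite{mn1} proved that matching priors exist on finite parameter spaces. Duanmu, Roy and Smith \cite{drs} treated compact spaces, using randomized regions. The link between priors and the absence of winning bets goes back to Wallace \cite{wa}, Pierce \cite{pi} and Robinson \cite{ro}. It was used in \cite{mn2} to protect confidence sets by enlarging them. None of these results decides the question for the unified belt, or gives a belt on the half-line with both properties exactly.

\section{Relevant Subsets of Exact Belts}

Call a belt {\it regular} if its acceptance sets are intervals $[x_\ell(\theta),x_u(\theta)]$ with the following properties. The function $x_u$ is strictly increasing and locally Lipschitz on $[0,\infty)$. The function $x_\ell$ is the inverse of the upper limit $u$, with $x_\ell(0)=-\infty$, and $u$ is a strictly increasing, locally Lipschitz map of the line onto $(0,\infty)$. Call the belt {\it eventually central} if its acceptance set is $[\theta-z,\theta+z]$ for all $\theta$ at or above some $T_0$.

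\medskip\noindent{\bf Theorem 1:} {\it For a regular, eventually central belt with exact coverage, the following are equivalent.

(a) It has no negatively biased relevant subset.

(b) It is exactly credible for some prior.

(c) It has no relevant subset of either sign.}

\medskip
Condition (b) involves a single prior, with no passage to a limit. It is a linear equation for $\mu$, and the difficulty is to decide whether the equation has a {\it positive} solution. The next theorem is our main result.

\medskip\noindent{\bf Theorem 2:} {\it A regular, eventually central belt with exact coverage has a negatively biased relevant subset if}
\begin{equation}
\limsup_{x\to-\infty}|x|\,u(x)<\ln(1/\epsilon).\label{short}
\end{equation}

\noindent{\bf Corollary:} {\it For every $0<\epsilon<1/2$, the Feldman-Cousins belt has a negatively biased relevant subset. It is not exactly credible for any prior.}

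\medskip
The constant in (\ref{short}) is familiar. For very negative $x$ the likelihood is nearly proportional to $e^{-|x|\theta}$. This is the likelihood of a counting experiment that expects $|x|\theta$ signal events and sees none. Roe and Woodroofe argued that the 90\% limit on the expected signal should then be $\ln10=2.30$, and the uniform prior gives $|x|u(x)\to2.30$. The unified belt gives $|x|u(x)\to z_1^2/2=0.82$. Theorem 2 is thus a purely frequentist argument for their requirement.

The proof joins the two ends of the belt. Short upper limits force the prior to have a spike at $\theta=0$. The credibility equation carries the spike outward, one interval length at a time. In the central part of the belt the equation has wave solutions whose frequencies are not quite equally spaced. A spike made of such waves disperses and eventually turns negative, which a prior cannot do.

\section{Exact Belts from the Linear Prior}

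\subsection{Existence at Every Level}

Theorem 2 might suggest that exact coverage and conditional validity are incompatible. They are not, and a single prior serves for all levels.

\medskip\noindent{\bf Theorem 3:} {\it Let $0<\epsilon<1/2$. Let the prior have a convex density $p$, with $p(0)=0$ and $p(\theta)>0$ for $\theta>0$. Then there are intervals $[\ell(x),u(x))$, with $\ell$ non-decreasing, that have posterior probability $\beta$ for every $x$ and coverage probability $\beta$ for every $\theta\ge0$. If $p(\theta)=\theta$, they have no relevant subsets.}

\subsection{An Explicit Belt}

Take $p(\theta)=\theta$. The unnormalized posterior mass above $\theta$ is
\[
G_x(\theta)=xQ(\theta-x)+\phi(\theta-x).
\]
Start from any $x_0\le z_1$ and solve $G_{x_0}(\theta_0)=\epsilon G_{x_0}(0)$ for $\theta_0$. Then solve alternately
\begin{align}
\Phi(x_{n+1}-\theta_n)-\Phi(x_n-\theta_n)&=\beta,\label{hor}\\
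G_{x_{n+1}}(\theta_n)-G_{x_{n+1}}(\theta_{n+1})&=\beta G_{x_{n+1}}(0)\label{ver}
\end{align}
for $x_{n+1}$ and $\theta_{n+1}$. Put $C(x_0)=[0,\theta_0]$ and $C(x_{n+1})=[\theta_n,\theta_{n+1}]$. Equation (\ref{hor}) is Neyman's horizontal step across the belt, and (\ref{ver}) is the Bayesian vertical step. What needs proof is that the resulting staircases never stop or cross, and that they reach every $x$.

\medskip\noindent{\bf Theorem 4:} {\it Let $\epsilon\le0.1$. The recursion assigns exactly one interval to each $x$. The limits are continuous, $u$ is strictly increasing, and $\ell$ is zero up to $z_1$ and strictly increasing after it. The belt has posterior probability $\beta$ for every $x$, coverage $\beta$ for every $\theta\ge0$, and no relevant subsets. For $x>z$,}
\begin{equation}
0\le\ell(x)-(x-z)\le\frac1{x-z},\qquad 0\le u(x)-(x+z)\le\frac1x .\label{asy}
\end{equation}

The table compares the three 90\% belts.
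\begin{center}
\begin{tabular}{r|ccc}
$x$&Unified&Uniform prior&Theorem 4\\ \hline
$-2$&[0, 0.40]&[0, 0.84]&[0, 1.26]\\
$-1$&[0, 0.81]&[0, 1.15]&[0, 1.63]\\
0&[0, 1.64]&[0, 1.64]&[0, 2.15]\\
1&[0, 2.64]&[0, 2.38]&[0, 2.83]\\
2&[0.58, 3.64]&[0.45, 3.55]&[0.72, 3.75]\\
3&[1.37, 4.64]&[1.36, 4.64]&[1.69, 4.81]
\end{tabular}
\end{center}

\section{Concluding Remarks}

For a non-negative normal mean, one belt can be both an exact confidence belt and an exact credible belt. No randomization or enlargement is needed. The price is a weaker upper limit when $x$ is near or below zero, and we make no claim of shortest length.

The proof of Theorem 2 gives no numerical value for the bias of the unified belt, and the bias may be small. We have not shown that the constant $\ln(1/\epsilon)$ is the best possible, or that the belts of Theorem 4 at different levels are nested. The Poisson problem, where discreteness prevents exact coverage, is not treated here.

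\appendix
\section*{Appendix: Proofs of the Coverage Theorems}

Auxiliary symbols are local to each subsection. The letter $A$ denotes a positive constant that may change from line to line.

\subsection*{A. The Characterization}

Put
\[
k_C(x,\theta)=[1\{\theta\in C(x)\}-\beta]\phi(x-\theta),\qquad K\psi(\theta)=\int\psi(x)k_C(x,\theta)\,dx .
\]
Exact coverage says that $K1=0$. Exact credibility says that $\int k_C(x,\theta)\mu(d\theta)=0$ for almost every $x$. For $\theta\ge T_0$ we have $k_C(x,\theta)=k(x-\theta)$, where
\[
k(y)=[1\{|y|\le z\}-\beta]\phi(y).
\]
Let $\kappa(s)=\int e^{-sy}k(y)\,dy$. This is an even entire function with $\kappa(0)=0$. If $f$ is even and non-decreasing in $|y|$, then
\begin{equation}
\int fk=\int[f-f(z)]k\le0,\label{sign}
\end{equation}
and the inequality is strict if $f$ is strictly increasing in $|y|$. So $\kappa(s)<0$ for real $s\ne0$, and $\kappa''(0)<0$.

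\medskip\noindent{\bf Lemma 1:} {\it Let intervals be exactly credible for $\mu$. Suppose that $\int e^{-\tau\theta}d\mu<\infty$ for every $\tau>0$, and that the posterior variances are bounded. Then there are no relevant subsets.}

\medskip
Proof: Let $V^2$ bound the variances. The posterior at $x$ for the finite prior $\mu_\tau=e^{-\tau\theta}\mu$ is the posterior at $x-\tau$ for $\mu$. The derivative in $x$ of the posterior probability of a fixed set $I$ is ${\rm Cov}(\theta,1_I\mid x)$, which is at most $V$ in size. So for almost every $x$ the $\mu_\tau$-posterior probability of $C(x)$ is within $\tau V$ of $\beta$. Integrating over $x\in B$,
\[
\Big|\int P_\theta(B)\big(P_\theta[\theta\in C(x)\mid B]-\beta\big)\,d\mu_\tau\Big|\le\tau V\int P_\theta(B)\,d\mu_\tau .
\]
Taking $\tau<c/V$ excludes a bias $c$ of either sign.
\done

For a log-concave prior density the posterior variance is at most 1, by the Brascamp-Lieb inequality \cite{bl}. So Lemma 1 applies to the uniform and linear priors.

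\medskip\noindent{\bf Lemma 2:} {\it Let a belt as in Theorem 1 be exactly credible for $\mu$. Then the posterior variances are bounded. For $T\ge T_0$ put
\[
h(x)=\int_{(T,\infty)}k(x-\theta)\mu(d\theta),\qquad M(s)=\int_{(T,\infty)}e^{-s\theta}\mu(d\theta).
\]
Then $H(s)=\int e^{-sx}h(x)\,dx$ is entire. The integral $M(s)$ converges and equals $H(s)/\kappa(s)$ for ${\rm Re}\,s>0$, and $\tau M(\tau)$ is bounded as $\tau\downarrow0$.}

\medskip
Proof: For almost every large $x'$, credibility gives $\beta m(x')\le\phi(0)\mu[x'-z,x'+z]$. Also $m(x)\ge\phi(z+1)\mu[x'-z,x'+z]$ if $|x-x'|\le1$. By continuity, $m(x\pm1)\le Am(x)$ for all large $x$. Since
\[
E[e^{\pm(\theta-x)}\mid x]=e^{1/2}m(x\pm1)/m(x),
\]
the variances are bounded for large $x$. They are bounded for the remaining $x$ because $E[\theta^2\mid x]$ is non-decreasing. The same inequality shows that $m$ grows at most exponentially. So $M(s)$ converges, and $H=\kappa M$, when ${\rm Re}\,s$ is large.

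By credibility,
\begin{equation}
h(x)=-\int_{[0,T]}k_C(x,\theta)\mu(d\theta)\qquad\mbox{almost everywhere.}\label{h}
\end{equation}
Hence $h$ has Gaussian decay and $H$ is entire. Exact coverage gives $H(0)=0$. By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point \cite{wi}. Since $H/\kappa$ is regular on the positive real axis, $M$ converges for ${\rm Re}\,s>0$. At $s=0$, $H/\kappa$ has at most a simple pole.
\done

Proof of Theorem 1: Lemmas 1 and 2 show that (b) implies (c), and (c) plainly implies (a). We assume that (b) fails and construct a negatively biased subset. The first step is the separation argument of \cite{pi,mn2}, with weights that prevent the prior from escaping to infinity.

Let $e_\eta(x)=e^{-\eta\max(x,0)}$. Uniformly in $0<\eta\le1$ and $\theta\ge0$,
\begin{equation}
Ke_\eta(\theta)=\kappa(\eta)e^{-\eta\theta}+O(\eta e^{-\theta^2/2}).\label{Ke}
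\end{equation}
For $\theta\le T_0$ this follows from $K1=0$. For $\theta\ge T_0$ it follows on replacing $e_\eta$ by $e^{-\eta x}$, since $\phi(x-\theta)\le\phi(x)e^{-\theta^2/2}$ when $x<0$.

Consider the functions $e^\theta K(e_1+\psi_0)$, where $\psi_0$ is bounded and measurable with compact support. They are continuous on $[0,\infty]$, with value $\kappa(1)<0$ at infinity. Suppose that none of them is strictly negative. By the Hahn-Banach theorem there is a probability measure $\nu$ on $[0,\infty]$ that gives each of them a non-negative integral. Let $\mu=e^\theta\nu$ on $[0,\infty)$. Since $\psi_0$ ranges over a linear space, $\int K\psi_0\,d\mu=0$ for every $\psi_0$. So $\int k_C(x,\theta)\mu(d\theta)=0$ for almost every $x$. As $\int e_1(x)\phi(x-\theta)\,dx\le Ae^{-\theta}$, Fubini's theorem gives $\int Ke_1\,d\mu=0$ too. Therefore $\kappa(1)\nu\{\infty\}\ge0$, and $\nu\{\infty\}=0$. Then $\mu$ is a prior satisfying (b), contrary to assumption.

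So there is a $\psi$ with $|\psi|\le Ae_1$ and $K\psi\le-c_0e^{-\theta}$, where $c_0>0$. Put $b=(e_\eta+L\eta\psi)/2$. By (\ref{Ke}), if $L$ is large and then $\eta$ is small,
\[
0\le b\le e_\eta,\qquad Kb(\theta)\le\tfrac12\kappa(\eta)e^{-\eta\theta}\quad\mbox{for all }\theta\ge0 .
\]
It remains to replace $b$ by a set. Cut the line into a locally finite family of intervals $I$ with $|I|\le\rho\inf_Ie^{-|x|}$. Let $B$ meet each $I$ in a subinterval of length $\int_Ib$. The primitive of $1_B-b$ that vanishes at the cut points is bounded by $\rho e^{-|x|}$. Integration by parts shows that $K1_B-Kb$ and $P_\theta(B)-E_\theta b$ are both at most $A\rho e^{-\theta}$ in size. For small $\rho$,
\[
K1_B(\theta)\le\tfrac14\kappa(\eta)e^{-\eta\theta},\qquad P_\theta(B)\le Ae^{-\eta\theta}.
\]
The ratio $K1_B/P_\theta(B)$ is the conditional coverage minus $\beta$. It is therefore bounded above by a negative constant.
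\done

\subsection*{B. Short Upper Limits}

The next lemma is the heart of the proof. It is in the spirit of the classical regularity theorems for positive measures with a thin spectrum \cite{ru}.

\medskip\noindent{\bf Lemma 3:} {\it Under the assumptions of Lemma 2, every $\theta_*>T_0$ has a neighborhood in which $\mu(I)\le A|I|\ln(1/|I|)$ for all short intervals $I$.}

\medskip
Proof: Choose $T>T_0$ so that $T<\theta_*<T+2z$ and neither $T$ nor $T+2z$ is an atom of $\mu$. Let $\omega=\pi/z$, and let
\[
\gamma_j=\frac1{2z}\int_T^{T+2z}e^{-ij\omega\theta}\mu(d\theta)
\]
be the Fourier coefficients of $\mu$ on this window.

{\it The frequencies.} For large real $\xi$, integration by parts gives
\begin{align*}
\kappa(i\xi)&=2\phi(z)\Big[\frac{\sin\xi z}{\xi}-\frac{z\cos\xi z}{\xi^2}\Big]+O(|\xi|^{-3}),\\
i\kappa'(i\xi)&=2z\phi(z)\frac{\cos\xi z}{\xi}+O(\xi^{-2}).
\end{align*}
So, with finitely many exceptions, the real zeros of $\kappa(i\xi)$ are simple and can be listed as $\xi_j=-\xi_{-j}$, $|j|\ge j_0$, with
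\begin{equation}
\xi_j=j\omega+\delta_j,\qquad\delta_j=\frac1{j\omega}+O(j^{-2}).\label{disp}
\end{equation}
We take $j_0$ so large that $1/(2\omega|j|)\le|\delta_j|\le\min(2/(\omega|j|),\omega/4)$.

{\it The amplitudes.} By Lemma 2, $M$ is meromorphic and $|\tau M(\tau+i\xi)|\le\tau M(\tau)\le A$ for small $\tau$. Hence
\[
c(\xi)=\lim_{\tau\downarrow0}\tau M(\tau+i\xi)
\]
exists and is bounded. It vanishes unless $\kappa(i\xi)=0$, and $c(\xi_j)=H(i\xi_j)/\kappa'(i\xi_j)$.

For $x<T+z$, the definition of $h$ reads
\[
h(x)=\int_{(T,\infty)}[1\{\theta\le x+z\}-\beta]\phi(x-\theta)\mu(d\theta).
\]
For almost every $x>T+z$, (\ref{h}) gives $h(x)=\beta\int_{[0,T]}\phi(x-\theta)\mu(d\theta)$. The two expressions agree at $T+z$. Their agreement is the credibility equation at that point, which holds by continuity because the ends of the window are not atoms. The distributional derivative of $h$ thus has two parts. One is $\phi(z)$ times $\mu$ on the window, shifted by $-z$. The other is an integrable function of bounded variation, obtained by replacing $\phi$ by $\phi'$ in the two expressions. Therefore
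\[
i\xi H(i\xi)=\phi(z)e^{i\xi z}\int_T^{T+2z}e^{-i\xi\theta}\mu(d\theta)+O(1/|\xi|).
\]
With (\ref{disp}) and the formula for $\kappa'$, this gives
\begin{equation}
c(\xi_j)=\gamma_j+O(1/|j|).\label{amp}
\end{equation}

{\it Positivity.} Write $\hat f(\xi)=\int e^{i\xi t}f(t)\,dt$. If $W\ge0$ is integrable and $\hat W$ has compact support, then
\begin{equation}
\sum_\xi c(\xi)\hat W(\xi)\ge0.\label{pos}
\end{equation}
Indeed, $c$ is positive definite, being a pointwise limit of transforms of positive measures. So $c\hat W$ is positive definite with finite support. By Bochner's theorem for the line with the discrete topology, its sum is non-negative.

Let $\chi$ be smooth, even and supported in $1/2\le|y|\le2$, with $\sum_{J=1,2,4,\ldots}\chi(j/J)=1$ for integers $j\ne0$. Define a real Schwartz function $f_1$ by
\[
\hat f_1\Big(\frac1{\omega y}\Big)=\frac{\chi(y)}{1-|y|/4},
\]
the right side being zero off the support of $\chi$. Choose an even integrable $f_0\ge|f_1|$ with $\hat f_0$ supported in $|\xi|\le1/(8\omega)$. A large multiple of the convolution of $(1+t^2)^{-1}$ with a Fej\'er kernel of small bandwidth will do. For large $J$ and any real $t_0$, apply (\ref{pos}) to the two non-negative functions
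\[
W_\pm(t)=\frac1J(f_0\pm f_1)\Big(\frac tJ\Big)\sum_{|n|<4J}\Big(1-\frac{|n|}{4J}\Big)e^{-in\omega(t-t_0)} .
\]
Their transforms are
\[
\hat W_\pm(\xi)=\sum_{|n|<4J}\Big(1-\frac{|n|}{4J}\Big)e^{in\omega t_0}(\hat f_0\pm\hat f_1)\big(J(\xi-n\omega)\big),
\]
and at most one term is non-zero for each $\xi$. The exceptional zeros contribute $O(1)$ to (\ref{pos}). At $\xi_j$ only $n=j$ can contribute. Then $|J\delta_j|>1/(8\omega)$, so the $\hat f_0$ term vanishes. Using both signs, the real sum
\[
\sum_{j_0\le|j|<4J}c(\xi_j)\Big(1-\frac{|j|}{4J}\Big)\hat f_1(J\delta_j)e^{ij\omega t_0}
\]
is bounded uniformly in $J$ and $t_0$. Only terms with $|j|$ comparable to $J$ occur. By (\ref{disp}) and (\ref{amp}), replacing $J\delta_j$ by $J/(j\omega)$ and $c(\xi_j)$ by $\gamma_j$ changes each of these $O(J)$ terms by $O(1/J)$. Hence
\begin{equation}
\sup_{J,t_0}\Big|\sum_j\gamma_j\chi(j/J)e^{ij\omega t_0}\Big|<\infty.\label{block}
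\end{equation}

{\it Conclusion.} The Fej\'er mean of order $N$ of $\mu$ on the window is $\gamma_0$ plus the Fej\'er means of $O(\ln N)$ of the sums in (\ref{block}). It is therefore at most $A\ln N$. The Fej\'er kernel is non-negative, and is at least a constant times $N$ within $z/(2N)$ of the origin. So an interval of length $z/N$ in the window has mass at most $A(\ln N)/N$.
\done

Proof of Theorem 2: Suppose that there is no negatively biased relevant subset. By Theorem 1 the belt is exactly credible for a prior $\mu$.

We first carry the bound of Lemma 3 back to the origin. For $x<x'$,
\[
1_{C(x)}-1_{C(x')}=1_{[\ell(x),\ell(x'))}-1_{(u(x),u(x')]}.
\]
Integrate this against $\phi(x-\theta)\mu(d\theta)$. If credibility holds at $x$ and $x'$, the left side is $O(x'-x)$, uniformly on bounded sets. Let $x$ and $x'$ tend from outside to the ends of $x_u(I)$, where $I\subset[0,\infty)$ is a compact interval. We obtain
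\begin{equation}
\mu(I)\le A\,\mu\big(u(x_u(I))\big)+A\,|x_u(I)|,\label{step}
\end{equation}
uniformly for $I$ in a bounded set. Each acceptance interval has length at least $2z$, so the iterates of $0$ under $u\circ x_u$ tend to infinity. Apply (\ref{step}) to $I=[0,t]$ and its images, until the left endpoint passes $T_0$. The maps are locally Lipschitz, so Lemma 3 gives
\begin{equation}
\mu[0,t]\le At\ln(1/t)\qquad\mbox{for small }t.\label{origin}
\end{equation}

By (\ref{short}) there are $q<\ln(1/\epsilon)$ and $v_0>0$ such that $u(-v)\le q/v$ for $v\ge v_0$. The posterior at $x=-v$ is proportional to $e^{-v\theta}\tilde\mu(d\theta)$, where $\tilde\mu=e^{-\theta^2/2}\mu$ is finite. So for almost every $v\ge v_0$,
\begin{equation}
\int[1\{v\theta\le q\}-\beta]e^{-v\theta}\tilde\mu(d\theta)\ge0.\label{left}
\end{equation}
For $a>0$ put
\[
D(t)=\int_t^\infty[1\{s\le q\}-\beta]e^{-s}s^{a-1}ds .
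\]
If $a=1$, then $D(0)=\epsilon-e^{-q}<0$. Fix an $a<1$ for which $D(0)$ is still negative. As $D$ decreases on $[0,q]$ and is negative on $[q,\infty)$, it is negative everywhere. By (\ref{origin}), $\int\theta^{-a}d\tilde\mu<\infty$. We may therefore multiply (\ref{left}) by $v^{a-1}$, integrate over $v\ge v_0$, and interchange the integrals. The result is $\int\theta^{-a}D(v_0\theta)\tilde\mu(d\theta)\ge0$, a contradiction.
\done

Proof of the Corollary: The unified belt is exact and eventually central. For $0<\theta<z$, (\ref{fc}) gives $\max(\theta,z_1)<w\le z$ and
\[
w'=\frac{\phi(y)(w^2-\theta^2)}{2\theta^2[\phi(w)+w\phi(y)/\theta]}\ge0,\qquad y'=-\frac{\phi(w)}{\phi(y)}w'\le0 .
\]
Since $y\ge z_1^2/(2\theta)$, the derivative $w'$ is bounded, and $w\to z_1$ as $\theta\to0$. So $x_u=\theta+w$ is increasing and Lipschitz, and $x_\ell=\theta-y$ has slope at least 1. The belt is regular. For $x<0$ the upper limit satisfies $u^2+2|x|u=w(u)^2$. Hence $|x|u\to z_1^2/2$, which is less than $\ln(1/\epsilon)$ because $\epsilon=Q(z_1)<e^{-z_1^2/2}$. Theorems 2 and 1 now apply.
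\done

\subsection*{C. Convex Priors}

Extend $p$ by zero to the negative axis. It is then convex and non-decreasing. So $p(x+y)+p(x-y)$ is non-decreasing in $|y|$, and by (\ref{sign}) the interval $[x-z,x+z]$ has posterior probability at most $\beta$. Consequently
\begin{equation}
\ell\ge\max(x-z,0)\ \mbox{ implies }\ u\ge x+z\label{cvx}
\end{equation}
for any interval $[\ell,u]$ of posterior probability $\beta$.

\medskip
Proof of Theorem 3: Let ${\cal S}$ be the complete lattice of non-decreasing functions $s$ on $[0,\infty)$ with $\theta+z_1\le s(\theta)\le\theta+z$. For $s\in{\cal S}$ put $\ell_s(x)=\inf\{\theta\ge0:x\le s(\theta)\}$. This lies between $\max(x-z,0)$ and $\max(x-z_1,0)$. Since $p$ is non-decreasing and not constant, the posterior probability below $\ell_s(x)$ is less than $\epsilon$. So there is a finite $u_s(x)$ for which $[\ell_s,u_s)$ has posterior probability $\beta$. By (\ref{cvx}), $u_s\ge x+z$. Define
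\[
(Fs)(\theta)=\theta+\Phi^{-1}\big(\beta+P_\theta[u_s(x)\le\theta]\big).
\]
The probability here is at most $\epsilon/2$, so $Fs$ lies between $\theta+z_1$ and $\theta+z$.

To see that $Fs$ is non-decreasing, fix $\theta$ and let $E=\{u_s\le\theta\}$, a subset of $(-\infty,\theta-z]$. For $\tau\ge\theta$ put $t(\tau)=\tau+\Phi^{-1}(\beta+P_\tau(E))$. Then $0\le t-\tau\le z$, and
\[
t'(\tau)=1-\frac{\int_E(\tau-x)\phi(x-\tau)\,dx}{\phi(t-\tau)}\ge1-\frac{\phi(z)}{\phi(t-\tau)}\ge0 .
\]
Hence $Fs(\tau)\ge t(\tau)\ge t(\theta)=Fs(\theta)$.

Increasing $s$ lowers $\ell_s$ and $u_s$, and so increases $Fs$. By Tarski's theorem \cite{ta}, the order-preserving map $F$ of ${\cal S}$ into itself has a fixed point $s$. Every $Fs$ is right-continuous, so $\ell_s(x)\le\theta$ if and only if $x\le s(\theta)$. The coverage is therefore $\Phi(s(\theta)-\theta)-P_\theta[u_s\le\theta]=\beta$. The last assertion follows from Lemma 1.
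\done

\subsection*{D. The Linear Prior}

Here $\epsilon\le0.1$, so that $z_1>1.28$ and $z>1.64$. Put
\[
r(t)=\phi(t)-tQ(t)=\int_t^\infty Q,\qquad g(t)=r(t)+\frac{\epsilon t}2-\phi(z)=\int_z^t\Big(\frac\epsilon2-Q\Big)\ge0 .
\]
Then $m(x)=x+r(x)=r(-x)$. Let $\lambda=\phi/Q$. It is known \cite{sa} that $\lambda'=\lambda(\lambda-t)$ is increasing and lies in $(0,1)$. So $r/Q=\lambda-t$ is decreasing. For $t,d\ge0$ we also have
\begin{equation}
r(t+d)\le2Q(d)\,r(t),\qquad r(t+d)\le e^{-td-d^2/2}r(t).\label{r}
\end{equation}
The first inequality comes from the log-concavity of $Q$, and the second from $r(t)=\int_0^\infty s\phi(t+s)\,ds$.

Let $e_n=\epsilon/2-Q(\theta_n-x_n)$. By (\ref{hor}), also $e_n=Q(x_{n+1}-\theta_n)-\epsilon/2$.

\medskip\noindent{\bf Lemma 4:} {\it The recursion can be continued forever. For every $n$,
\begin{equation}
0\le\theta_ne_n\le\phi(z)-2r(\theta_n+z_1),\label{inv}
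\end{equation}
and the posterior probability below $\theta_n$, given $x_{n+1}$, is at most $\epsilon/2$.}

\medskip
Proof: {\it The start.} Write $x=x_0$, $u=\theta_0$, $y=u-x$ and $e=e_0$. By (\ref{cvx}), $y\ge z$, so $0\le e<\epsilon/2$.

Suppose first that $u\le z$. It is enough to show that the convex function $\epsilon u/2+2r(u+z_1)$ is at most $\phi(z)$ at $u=0$ and at $u=z$. At $0$ this holds because $\lambda(z_1)-z_1<0.48$ and $\lambda(z)>2$, so that $2r(z_1)<\epsilon<\phi(z)$. At $z$ it holds because $2r(z+z_1)\le4\epsilon r(z)$ and $\phi(z)=\epsilon z/2+r(z)$.

Now let $u>z$. The equation for $\theta_0$ is $uQ(y)+r(y)=\epsilon m(x)$, so
\begin{equation}
ue=\frac\epsilon2[u-2m(x)]+r(y)=\phi(z)+g(y)-\frac\epsilon2E|x+\Delta|.\label{start}
\end{equation}
The posterior density of $\theta-x$ is proportional to $\max(x+t,0)\phi(t)$. By monotone likelihood ratios, $y$ decreases and $u$ increases with $x$. At $x=0$ both equal $\zeta=\sqrt{2\ln(1/\epsilon)}>z$. The last form of (\ref{start}) shows that (\ref{inv}) for $x>0$ follows from (\ref{inv}) at $x=0$.

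So let $x=-v\le0$. Then $y\ge\zeta$, and $\lambda(\zeta)>2.5$. Hence
\[
\frac{r(y)}{r(z)}\le\frac{Q(\zeta)}{Q(z)}=\frac{2\phi(0)}{\lambda(\zeta)}<0.32,\qquad
\frac{2r(u+z_1)}{r(z)}\le2e^{-zz_1-z_1^2/2}<0.11 .
\]
By the first form of (\ref{start}), it is enough to prove that $u\le z'+d$, where $z'=z+0.57(\lambda(z)-z)$ and $d=2r(v)$. Put $\sigma=\sqrt{\pi/2}$ and $a=v+d=E|v+\Delta|\ge1/\sigma$. Jensen's inequality for the density $se^{-s^2/2}$, whose mean is $\sigma$, gives $r(v)\ge\phi(v)e^{-\sigma v}$. Equivalently, $e^{-v^2/2-\sigma v}\le\sigma d$. For $t\ge\sigma$ we have
\[
at+a^2/2\ge v^2/2+\sigma v+\sigma d+t/\sigma-1 .
\]
Therefore
\[
(t+d)\phi(t+a)\le\sigma d\,\phi(t)\,(t+d)e^{-\sigma d}e^{1-t/\sigma}\le\sigma d\,\phi(t)\,te^{1-t/\sigma}\le\sigma^2d\,\phi(t).
\]
Integration over $t\ge z'$ gives $G_x(z'+d)\le\sigma^2d\,Q(z')$. Since $\lambda'(z)>0.86$,
\[
Q(z')\le Q(z)e^{-0.57\lambda'(z)}<0.62\,Q(z)<Q(z)/\sigma^2 .
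\]
So $G_x(z'+d)<dQ(z)=\epsilon m(x)$, as required.

{\it The inductive step.} Assume (\ref{inv}) for $n$. Then (\ref{hor}) has a solution $x=x_{n+1}$. Write $\ell=\theta_n$, $w=x-\ell$ and $e=e_n$. We have $z_1<w\le z$, and so
\[
\ell e\le R:=\phi(z)-2r(x).
\]
The unnormalized posterior mass below $\ell$ is
\[
\ell Q(w)-r(w)+r(x)=\frac\epsilon2m(x)+\ell e+\Big(1-\frac\epsilon2\Big)r(x)-\phi(z)-g(w),
\]
which is less than $\epsilon m(x)/2$. This proves the last assertion of the lemma, and shows that (\ref{ver}) has a solution $u=\theta_{n+1}$. Write $y=u-x$ and $e'=e_{n+1}$. By (\ref{cvx}), $e'\ge0$. Adding the two posterior tails turns (\ref{ver}) into
\begin{equation}
ue'-g(y)=\ell e-g(w)+\beta r(x).\label{cons}
\end{equation}
By (\ref{r}), $r(u+z_1)\le r(x+z)\le\epsilon r(x)$. So it is enough to prove that $ue'\le R':=\phi(z)-2\epsilon r(x)$.

Put $\alpha=1/[2x(x+z)]<0.14$. We have $g(w)\ge e^2/[2\phi(w)]$ and $\phi(w)\le\phi(z)+ze$. Since $\ell e\le\phi(z)$ and $\ell\le x$, these give $g(w)\ge\alpha(\ell e)^2/\phi(z)$. The function $t-\alpha t^2/\phi(z)$ increases on $[0,\phi(z)]$. So the right side of (\ref{cons}) is at most
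\[
R-\alpha R^2/\phi(z)+\beta r(x)\le(1-\alpha)\phi(z)-(1+\epsilon-4\alpha)r(x).
\]
Suppose that $ue'>R'$. Choose $y_*\in(z,y)$ so that $(x+y_*)e_*=R'$, where $e_*=\epsilon/2-Q(y_*)$. Then $\phi(y_*)\ge\phi(z)-y_*e_*\ge xe_*$, and
\[
g(y_*)\le\frac{e_*^2}{2\phi(y_*)}\le\frac{e_*}{2x}\le\alpha R' .
\]
As a function of $y$, the left side of (\ref{cons}) has derivative $(x+y)\phi(y)>0$. It therefore exceeds $(1-\alpha)R'\ge(1-\alpha)\phi(z)-2\epsilon r(x)$. Since $4\alpha<1-\epsilon$, the two bounds contradict each other.
\done

Proof of Theorem 4: We first use the skewness of the posterior, as in van Zwet \cite{vz}. Fix $x$. Let $f$ be the posterior density, $q$ its quantile function, and $S(t)=f(q(t))$. Then $S(0)=S(1)=0$ and $S''=-(1+q^{-2})/S$. The function $S(t)-S(1-t)$ vanishes at $0$ and $1/2$. At a negative minimum between them its second derivative would be negative, so it is non-negative there. As $q'=1/S$, the sum $q(t)+q(1-t)$ is non-increasing on $(0,1/2]$. Hence, for $0\le a\le\epsilon/2$,
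\[
\int_a^{a+\beta}q\le\int_{\epsilon/2}^{1-\epsilon/2}q\le\beta\int_0^1q .
\]
With Lemma 4, this says that ${\rm Cov}(\theta,1_I\mid x_{n+1})\le0$ for $I=[\theta_n,\theta_{n+1}]$.

Regard $x_n$ and $\theta_n$ as smooth functions of $x_0$, and let dots denote their derivatives. Both $\dot x_0$ and $\dot\theta_0$ are positive. Put $y=\theta_n-x_n$ and $w=x_{n+1}-\theta_n$, so that $0<w\le z\le y$. Differentiating (\ref{hor}) and (\ref{ver}) gives
\begin{align*}
\phi(w)\dot x_{n+1}&=\phi(y)\dot x_n+[\phi(w)-\phi(y)]\dot\theta_n,\\
f(\theta_{n+1})\dot\theta_{n+1}&=f(\theta_n)\dot\theta_n-{\rm Cov}(\theta,1_I\mid x_{n+1})\dot x_{n+1},
\end{align*}
where $f$ is now the posterior density at $x_{n+1}$. By induction, all the derivatives are positive.

As $x_0\to-\infty$, we have $\theta_0\to0$ and $x_1\to z_1$, and $\theta_1$ tends to the value of $\theta_0$ at $x_0=z_1$. So the arc traced by $(x_1,\theta_1)$ begins where the arc traced by $(x_0,\theta_0)$ ends. By continuity of the recursion, the same is true of each later pair of arcs. Since $x_{n+1}\ge x_n+z+z_1$, the arcs join into the graph of a continuous, strictly increasing function $u$ from the line onto $(0,\infty)$. The points $(x_{n+1},\theta_n)$ likewise form the graph of $\ell$ over $x>z_1$.

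The acceptance set at $\theta_n$ is thus $[x_n,x_{n+1}]$, and at $0$ it is $(-\infty,z_1]$. Coverage is exact by (\ref{hor}), and credibility is exact by (\ref{ver}) and the equation for $\theta_0$. Lemma 1 excludes relevant subsets.

Finally, let $x>z$, and use the notation $w,y,e,e'$ of the inductive step in Lemma 4. By (\ref{inv}), $0\le z-w\le e/\phi(z)\le1/\ell$, and $\ell\ge x-z$. Also $\phi(y)\ge\phi(z)-ye'\ge xe'$, so $0\le y-z\le e'/\phi(y)\le1/x$. This is (\ref{asy}).
\done

\end{document}
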